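\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\CR}{\overline{\mathbb R}}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PosSLP}{\mathsf{PosSLP}}
\newcommand{\NPP}{\NP^{\PosSLP}}

\title{The Exact Complexity of Numerical Invariants
through Convex Relaxation in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study least solutions of fixpoint equations whose right-hand sides are
maxima of monotone and concave operators. Each operator must be
semi-algebraic and described with a bounded number of real variables. The
number of equations is arbitrary, and we assume no contraction, smoothness
or strict feasibility. We prove that the least solution is approximated to
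doubly exponential precision by a straight-line program of polynomial
length. Deciding exactly whether it satisfies a given upper bound is
therefore in $\NPP$. As an application we classify static analysis with
quadratic templates under Shor's semi-definite relaxation. Its threshold
problem is in $\NPP$ whenever the number of program variables or the number
of templates is fixed. It is $\NPP$-complete already for five variables and
seven templates.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A template-based analysis computes upper bounds on given functions of the
program variables. The best inductive bounds form the least solution of a
system
\begin{equation}\label{eq:system}
  x_i=f_{i1}(x)\vee\dots\vee f_{im_i}(x)\qquad(i=1,\dots,n)
\end{equation}
over $\CR=\R\cup\{\pm\infty\}$, where $\vee$ is the maximum and the $f_{ij}$
are monotone. For quadratic templates, Adj\'e, Gaubert and Goubault
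\cite{AGG} proposed to evaluate the $f_{ij}$ through Shor's relaxation.
Gawlitza and Seidl \cite{GS} observed that the relaxed operators are
concave. Their max-strategy iteration finds the least solution by solving
at most exponentially many semi-definite programs (SDPs) exactly.

This does not tell us how hard the problem is, since exact semi-definite
programming is itself poorly understood. A single operator $f_{ij}$ is
harmless if the number of program variables or of templates is fixed
\cite{PK}. But the SDP that evaluates a strategy couples all control points,
so it has unboundedly many blocks. Its value may have exponential algebraic
degree and may be doubly exponentially close to the bound we want to verify.
It need not be strictly feasible. We know of no published
polynomial-size certificate for such SDPs that can be checked with rational
arithmetic, even for blocks of order three and at unit cost per operation.

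\subsection{Main Contribution}

We show that monotonicity provides such certificates, and that the resulting
upper bound is tight. The \emph{threshold problem} asks whether a given
component of the least solution is at most a given rational number.
$\PosSLP$ is the problem of deciding whether an integer given by a
straight-line program is positive. Fix a constant $k$.
\begin{enumerate}
\item Let every $f_{ij}$ in \eqref{eq:system} be monotone, concave, and
  given by a first-order formula over the reals with at most $k$ variables
  (degrees in unary). Then the finite components of the least solution are
  approximated within $2^{-2^N}$ by a straight-line program of length
  polynomial in $N$ and the input size (Theorem~\ref{t:slp}). The threshold
  problem is in $\NPP$ (Theorem~\ref{t:upper}).
\item For the relaxed abstract semantics of \cite{GS}, the threshold problem
  is in $\NPP$ if there are at most $k$ program variables or at most $k$
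  templates. It is $\NPP$-hard for five variables and seven templates
  (Theorem~\ref{t:main}).
\end{enumerate}
The first result is not tied to Shor's relaxation. It covers every
relaxation scheme with concave semi-algebraic transformers of bounded
dimension.

The programs in the first result are guessed; we give no deterministic
polynomial-time construction. We also do not treat the larger class of
order-concave operators of \cite{GS}, or analyses in which the numbers of
variables and templates both grow.

The main obstacle is that Newton's method may gain only one bit per step
for exponentially many steps. We approach the solution along a ray supplied
by a Markov chain. At all but polynomially many scales on this ray, every
operator almost satisfies an Euler identity for some rational degree
$\gamma$. We solve the equations that are well-conditioned at the current
scale. For each remaining equation we multiply the Newton correction by its
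degree. Concavity prevents the nonlinear terms from cancelling, and this
makes the corrected step converge superlinearly.

\subsection{Related Work}

The closest work is \cite{GS}; our Lemma~\ref{l:layer} is a variant of its
notion of feasibility. Monniaux and Seidl \cite{MS} recently revisited
max-strategy iteration, and Gawlitza and Monniaux \cite{GM} studied its
complexity for linear templates and succinct control flow. For our problem
the generic upper bound is the existential theory of the reals, which
contains $\NPP$ and lies in the counting hierarchy \cite{Mei}. General
semi-definite feasibility is $\PosSLP$-hard \cite{TV} and hard for simple
stochastic games \cite{BLS}.

Newton's method has been studied in depth for monotone polynomial systems,
where it can need exponentially many steps \cite{EKL}. Equivalence with
$\PosSLP$ is known for probabilistic polynomial systems \cite{ESY} and for
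discounted concurrent games \cite{CSG}. Our systems may be expansive, and
their operators may have arbitrary semi-algebraic singularities.

Correcting Newton's step by a multiplicity is due to Schr\"oder \cite{Sch}.
For $\gamma=1$, our Lemma~\ref{l:euler} is a uniform form of the
semismoothness theorem of Bolte, Daniilidis and Lewis \cite{BDL}. The
entrywise perturbation of Markov chains follows \cite{OC}. Our lower bound
uses two known ideas: a least fixpoint can search an exponentially long
chain \cite{EPRY}, and monotone arithmetic can carry a number together with
its opposite \cite{EY}.

\subsection{Structure}

Section~\ref{s:prel} fixes notation. Section~\ref{s:tame} studies tame
functions at different scales. Section~\ref{s:narrow} solves systems whose
slopes are almost constant, and Section~\ref{s:general} reduces the general
case to them. Section~\ref{s:sdp} treats semi-definite right-hand sides.
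Section~\ref{s:prog} contains the application and the lower bound. We
conclude in Section~\ref{s:conc}.

\section{Preliminaries}\label{s:prel}

\paragraph{Vectors and Fixpoints.}
Vectors are ordered componentwise, and $x\ll y$ means that all inequalities
are strict. We write $\|\cdot\|$ for the maximum norm and $\one$ for the
all-ones vector. Logarithms are binary. A \emph{post-solution} of
\eqref{eq:system} satisfies it with $\ge$ in place of $=$. By
Knaster--Tarski, the least solution $\mu$ is the least post-solution.

\paragraph{Machines.}
A \emph{machine} performs $+,-,\times,/$ and sign tests on rational numbers
at unit cost, and it may guess bits. The languages accepted by such machines
in polynomial time form the class $\NPP$ \cite{ABKM}. A machine \emph{can
compute} a value if it outputs it on some path. Every path is a
straight-line program. By repeated squaring, a machine can guess any number
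$a2^b$ where $a$ and $b$ are integers with polynomially many bits.

\paragraph{Tame Sets.}
The constant $k$ is fixed, and all polynomials $\poly$ may depend on it. In
the \emph{length} of a formula over the reals, degrees are written in unary
and each real coefficient counts as one symbol. A set is \emph{tame of size
$\Delta$} if it is defined by a formula of length $\Delta$ whose number of
free and bound variables is bounded in terms of $k$. A function is tame if
its graph is. We use the following facts.
\begin{description}
\item[(F1)] A tame set of size $\Delta$ has a quantifier-free description of
  length $\poly(\Delta)$. For rational coefficients it is computable in
  polynomial time \cite[Ch.~14]{BPR}. Thus any fixed first-order
  construction preserves tameness with polynomial growth in size, and a tame
  subset of $\R$ has polynomially many components.
\item[(F2)] Let a subset of $\R$ be defined by a formula of length $\ell$
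  with a bounded number of quantifier blocks, any number of variables, and
  rational coefficients of $\tau$ bits. Then each nonzero boundary point $t$
  satisfies $\bigl|\log|t|\bigr|\le\tau2^{\poly(\ell)}$ \cite[Ch.~14]{BPR}.
\item[(F3)] Given a nonempty tame set of size $\Delta$ inside the ball of
  radius $R$, a machine can compute a point within distance $\varepsilon$ of
  it in $\poly(\Delta)\log\log(4+R/\varepsilon)$ steps \cite{Ren}.
\item[(F4)] Let $c:Y\times Q\to\R$ be bounded and semi-algebraic, with
  $c(y,\cdot)$ continuous for each $y$. Then $Y$ has a finite semi-algebraic
  partition such that $c$ is continuous on $Y'\times Q$ for each piece $Y'$
  \cite[Ch.~6, \S2]{vdD}.
\end{description}

\section{Tame Functions at Different Scales}\label{s:tame}

In this section and the next, ``polynomial'' refers to $n+\Delta$, where $n$
is the number of equations and $\Delta$ bounds the sizes of the given tame
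sets. The bounds in this section do not depend on the coefficients.

\subsection{Negligible Functions}

An interval $(a,b)\subseteq(0,\infty)$ is \emph{short} if $\log(b/a)$ is
polynomially bounded.

\begin{definition}[Negligible Functions]
A function $\Omega$ from an interval $I\subseteq(0,\infty)$ to $[0,\infty]$
is \emph{negligible} if there are a polynomially bounded $\Lambda$ and a
nonempty set $\Sigma$ of at most $\Lambda$ reals such that
\[
 \Omega(t)\le2^{-d/\Lambda}\qquad\text{whenever }
 d:=\mathrm{dist}(\log t,\Sigma)\ge\Lambda .
\]
\end{definition}

Negligibility is preserved by polynomially many additions, by multiplication
with $2^{\poly}$, and by gluing polynomially many intervals. Every function
on a short interval is negligible. So is $\min\{X,1/X\}$ if $X$ is within a
factor $2^{\poly}$ of $ct^\alpha$ with $|\alpha|\ge1/\poly$.

\begin{lemma}\label{l:iter}
Let $\Omega$ be negligible. A sequence in $I\cap[\varepsilon,R]$ with
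$t_{j+1}\le t_j\min\{\frac12,\Omega(t_j)\}$ has at most
$\poly\cdot\log\log(4+R/\varepsilon)$ terms.
\end{lemma}
\begin{proof}
Add $\log\varepsilon$ and $\log R$ to $\Sigma$, and follow $\log t_j$ through
one gap of $\Sigma$. There are $O(\Lambda)$ terms with $d<\Lambda$. From any
other term, $\log t_j$ drops by at least $d/\Lambda$. In the upper half of
the gap this multiplies the distance to the upper end by at least
$1+1/\Lambda$. In the lower half it multiplies the distance to the lower end
by at most $1-1/\Lambda$. \qed
\end{proof}

\subsection{Functions of One Variable}

A rational number is \emph{simple} if its numerator and denominator are
polynomially bounded.

\begin{lemma}\label{l:uni}
Let $f$ be a tame function on an interval $I\subseteq(0,\infty)$.
\begin{enumerate}
\item If $f\ge0$, then $I$ splits into polynomially many intervals, each of
 which is short, or has $f=0$, or has $f$ within a polynomial factor of some
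 $ct^\gamma$ with $\gamma$ simple.
\item If $|f|\le2$, then $t|f'(t)|$ is negligible. Here $|f'|:=\infty$ where
 $f$ is not differentiable.
\end{enumerate}
\end{lemma}
\begin{proof}
By (F1), outside polynomially many points $f$ is continuous and satisfies
$\Pi(t,f(t))=0$, where $\Pi(z,w)\ne0$ is square-free and has polynomial
degree. Let $N$ bound its degree and its number of monomials.

(1) If $f(t)>0$, the two largest monomials at $(t,f(t))$ agree within a
factor $N$. If they have the same power of $w$, this confines $t$ to a short
interval. Otherwise $f(t)$ is within a factor $N$ of one of at most $N^2$
functions $ct^\gamma$. Each of these conditions on $t$ is tame.

(2) Choose $\varrho\in[3,2^{\poly}]$ such that, for $|w|=\varrho$, any two
monomials with the same power of $z$ differ in modulus by a factor greater
than $N$. This is possible since each pair excludes only a short interval.
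Outside $N^2$ short intervals for $|z|$, the same holds for all other pairs.
One monomial then outweighs all others together, so $\Pi(z,w)\ne0$ for
$|w|=\varrho$.

Also cut $I$ at the exceptional points of $f$, and at the moduli of the
complex roots of the discriminant and the leading coefficient of $\Pi$ in
$w$. Let $(a,b)$ be a remaining interval. Then $f$ continues analytically to
a $p$-fold cover of the annulus $a<|z|<b$, for some $p\le N$. The
continuation never has modulus $\varrho$, so it is bounded by $\varrho$.
Write $f=\sum_{m\in\mathbb Z}f_mz^{m/p}$ and $\omega=\max\{a/t,t/b\}$.
Cauchy's estimates give $|f_m|t^{m/p}\le\varrho\,\omega^{|m|/p}$. Hence
$t|f'(t)|\le8\varrho\,\omega^{1/p}$ whenever $\omega^{1/p}\le\frac12$. \qed
\end{proof}

\subsection{An Approximate Euler Identity}

\begin{lemma}\label{l:euler}
Let $\varphi(u,\zeta)$ be a tame convex function on $\R\times\R^{k'}$, let
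$\gamma\ge1$ be simple, and let $J$ be $[-1,1]$ or $[\frac12,\frac32]$.
Suppose that for all $t$ in an interval $I$, all $u\in tJ$, all $\zeta$ with
$\|\zeta\|_1\le t^\gamma$, and all subgradients $(b_u,b_\zeta)$ at
$(u,\zeta)$,
\[
 |\varphi(u,\zeta)|\le t^\gamma,\qquad t|b_u|\le t^\gamma,\qquad
 \|b_\zeta\|\le1 .
\]
Then there is a negligible $\Omega$ on $I$ such that, for all these
arguments,
\[
 |u\,b_u+\gamma\,b_\zeta\cdot\zeta-\gamma\,\varphi(u,\zeta)|
 \le t^\gamma\,\Omega(t).
\]
\end{lemma}
\begin{proof}
For fixed $t$, the tuples $(u,\zeta,b_u,b_\zeta)$ form a compact set. Let
$t^\gamma\Omega(t)$ be the maximum of the left-hand side, and choose the
lexicographically least maximizer. Write it as $u=t\,y_0(t)$ and
$\zeta=t^\gamma y(t)$, and put $f(t)=t^{-\gamma}\varphi(u,\zeta)$. The
functions $f$, $y_0$ and the components of $y$ are tame and bounded by $2$.

Consider a point $t$ where they are all differentiable, and keep the
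subgradient chosen at $t$ fixed. Along the curve, the function
$\varphi-b_uu-b_\zeta\cdot\zeta$ has a minimum at $t$. Its derivative
vanishes, which gives
\[
 tf'=t^{-\gamma}(ub_u+\gamma b_\zeta\cdot\zeta-\gamma\varphi)
     +t^{1-\gamma}b_u\cdot ty_0'+b_\zeta\cdot ty'.
\]
So $\Omega\le t|f'|+t|y_0'|+t\|y'\|_1$, and Lemma~\ref{l:uni}(2) applies.
\qed
\end{proof}

\section{Solving Narrow Systems}\label{s:narrow}

\begin{definition}[Narrow Systems]
Let $\Phi_i(x)=\min\{a\cdot x+c\mid(a,c)\in\mathcal K_i\}$ for
$i=1,\dots,n$. Each $\mathcal K_i$ is compact and tame of size $\Delta$, and
its slopes $a\ge0$ are supported on a fixed set of at most $k$ coordinates.
We call $\Phi$ \emph{$(\delta,R)$-narrow at} its fixpoint $q$ if:
\begin{enumerate}
\item $a\le(1+\delta)a'$ for any two slopes $a,a'$ of the same $\mathcal K_i$;
\item some matrix $A$, whose rows are slopes attaining the minima at $q$,
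 has spectral radius less than $1$;
\item $q$, the sets $\mathcal K_i$, and $v:=(I-A)^{-1}\one$ are bounded by $R$.
\end{enumerate}
\end{definition}

The goal of this section is the following result. In our application $R$ is
doubly exponential.

\begin{proposition}\label{p:narrow}
There is a $\delta=2^{-\poly(n+\Delta)}$, depending only on $n$ and $\Delta$,
with the following property. Given $\Phi$ that is $(\delta,R)$-narrow at $q$,
a machine can compute $q$ within $\varepsilon\in(0,1)$ in
$\poly(n,\Delta,\log\log(4+R/\varepsilon))$ steps.
\end{proposition}

\begin{example}
Let $\Phi(x)=(1-p)x-x^2$ near $q=0$, with $p=2^{-2^n}$. Newton's method only
halves the error while $x$ is much larger than $p$, so it needs about $2^n$
steps. Doubling the Newton correction reaches $x=O(p)$ in one step. From
there, a few plain steps lead to quadratic convergence. \qed
\end{example}

\subsection{The Underlying Markov Chain}

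We analyze the machine in coordinates $e$ given by $x_i=q_i+v_ie_i$. Put
$P_{il}=A_{il}v_l/v_i$ and $p_i=1/v_i$. Then $P\one+p=\one$, so $P$ is a
Markov chain that is killed at $i$ with probability $p_i\ge1/R$. Define $B$ by
\[
 \Phi_i(x)=q_i+v_i\bigl((Pe)_i-B_i(e)\bigr).
\]
Each $B_i$ is tame, convex and nonnegative, with $B_i(0)=0$. Each subgradient
$b$ of $B_i$ satisfies $|b_l|\le\delta P_{il}$ for all $l$. Put
$\beta_i(t)=B_i(t\one)$. Then $\beta_i(t)/t$ is nondecreasing for $t>0$.

For a \emph{scale} $s>0$ we consider the perturbed system $x=\Phi(x)+s\one$.
Its residual in the new coordinates is
\begin{equation}\label{eq:res}
 r(e)=(I-P)(e-s\one)+B(e)=(I-P)e+B(e)-sp .
\end{equation}
Minimizers in the sets $\mathcal K_i$ give subgradients $b_i$ of the $B_i$.
With $b$ the matrix of rows $b_i$, the \emph{Newton matrix} is $M=I-P+b$. The
machine knows neither $q$ nor $v$. But the Newton steps below are invariant
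under our change of coordinates, so it can perform them on $x$.

Let $T\subseteq\{1,\dots,n\}$ have complement $C$. We use the following
notation, with a superscript $T$ when necessary.
\begin{itemize}
\item $G=(I-P_{TT})^{-1}$ and $g_i=G_{ii}$. Vectors $Gf$ are extended by zero.
\item $Hy$ equals $y$ on $C$ and satisfies $PHy=Hy$ on $T$.
\item $\osc_i(y)=\sum_lP_{il}|y_l-y_i|$ and
 $\|y\|_T=\max\{\|y\|,\ \max_{i\in T}g_i\osc_i(y)\}$.
\item For $j\in C$, the row vector $w_j$ equals $P_{jT}G$ on $T$, is $1$ at
 $j$, and is $0$ elsewhere.
\item $d_j=w_jp+\sum_{l\in C\setminus\{j\}}(w_jP)_l$ and
 $W_j(t)=\sum_iw_{ji}\beta_i(t)$.
\end{itemize}
Thus $w_{ji}$ counts the expected visits to $i$ during an excursion from $j$
through $T$, and $d_j$ is the probability that the excursion does not end in
$j$. Note that $g_i\le R$ and $d_j\ge1/R$. Splitting the visits into
excursions gives
\begin{equation}\label{eq:green}
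 g_j^{T\cup\{j\}}=1/d_j,\qquad
 g_i^{T\cup\{j\}}\le g_i^T+w_{ji}/d_j\quad(i\in T).
\end{equation}

\begin{lemma}\label{l:markov}
Let $h\ge0$ satisfy $Ph\le h$ on $T$. For $i\in T$ and $j\in C$,
\[
 g_i\osc_i(h)\le2h_i,\qquad w_{ji}h_i/g_i\le(Ph)_j .
\]
Moreover $\|Hy\|_T\le2\|y_C\|$, \ $\|Gf\|_T\le2\sum_{i\in T}g_i|f_i|$, and
$G_{li}G_{im}\le g_iG_{lm}$.
\end{lemma}
\begin{proof}
Let $\pi_l$ be the probability of visiting $i$ from $l$ before leaving $T$.
Thus $\pi_l=G_{li}/g_i$ on $T$ and $\pi_l=0$ on $C$. Optional stopping gives
$h_l\ge\pi_lh_i$. This yields the second inequality and, for $h$ a column of
$G$, the last one. Since $\sum_lP_{il}\pi_l=1-1/g_i$, we get
$\sum_lP_{il}(h_i-h_l)^+\le h_i(1/g_i-p_i)$. Also
$\sum_lP_{il}(h_l-h_i)\le p_ih_i$. Together these give the first inequality.
Apply it to the positive and negative parts of $y$ and $f$, and use
$G_{li}\le g_i$, to obtain the norm bounds. \qed
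\end{proof}

\begin{lemma}\label{l:window}
There is a $K=2^{\poly}$ with the following property. For all $T$ and
$j\in C$, the ray $(0,\infty)$ splits into polynomially many intervals. Each
of them is short, or has $W_j(2t)=0$, or admits $c>0$ and a simple
$\gamma\ge1$ with
\begin{equation}\label{eq:window}
 ct^\gamma/K\le W_j(t/2)\le W_j(2t)\le ct^\gamma .
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:uni}(1) to each $\beta_i$. Refine the intervals so that
one of the weighted monomials is largest throughout, and split off a factor
$2$ at both ends. An interval with $\gamma<1$ is short, because $W_j(t)/t$ is
nondecreasing. \qed
\end{proof}

The constant $K\ge1$ does not depend on the coefficients, and hence not on
$\delta$. We now fix $\theta=1/(1000n)$ and a power of two
$\delta=2^{-\poly}\le\theta/(100nK)$.

\subsection{Calm Sets}

We call $T$ \emph{calm at $s$} if $g_i^T\beta_i(2s)\le\theta s$ for all
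$i\in T$. Calmness passes to subsets and to smaller scales.

\begin{lemma}\label{l:gate}
Let $e_i\in[s/2,3s/2]$, $o=\osc_i(e)$, $b\in\partial B_i(e)$ and
$\kappa=b\cdot\one$. Then
\[
 B_i(e)\le\beta_i(2s)+\delta o,\qquad
 2\beta_i(s/2)-4\delta o\le s\kappa\le2\beta_i(2s)+2\delta o .
\]
If $g\beta_i(2s)\le\theta s$ and $go\le s$ for some $g>0$, then
$g|\kappa|\le3\theta$ and
$g|b\cdot y|\le4\theta\max\{|y_i|,g\osc_i(y)\}$ for all $y$.
\end{lemma}
\begin{proof}
We have $|B_i(e+t\one)-\beta_i(e_i+t)|\le\delta o$ for all $t$. Use this for
$t=0$, and in the subgradient inequality for $t=s/2$ and $t=-e_i$. The last
claim follows from $|b\cdot y-\kappa y_i|\le\delta\osc_i(y)$. \qed
\end{proof}

\begin{lemma}\label{l:linear}
Let $T$ be calm at $s$, let $\|e-s\one\|_T\le s/2$, and let $M=I-P+b$ be a
Newton matrix at $e$. Then, for all $y$:
\begin{enumerate}
\item $\|G(by)\|_T\le\|y\|_T/100$ and
 $\|y\|_T\le3\bigl(\|y_C\|+\sum_{i\in T}g_i|(My)_i|\bigr)$.
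\item $0.8\,G\le M_{TT}^{-1}\le1.2\,G$ entrywise.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Lemmas~\ref{l:markov} and~\ref{l:gate} give
$\|G(by)\|_T\le8n\theta\|y\|_T$. Now use $y=Hy+G(My)-G(by)$.

(2) Write $M=M^0+\mathrm{diag}(\kappa)$ with $\kappa=b\one$, so that
$M^0\one=p$. The off-diagonal entries and the row sums of $M^0_{TT}$ are
within factors $1\pm\delta$ of those of $I-P_{TT}$. By the all-minors
matrix-tree theorem \cite{Cha}, the determinant and the cofactors are
polynomials of degree at most $n$, with nonnegative coefficients, in the
absolute values of these quantities. Hence
$0.9\,G\le(M^0_{TT})^{-1}\le1.1\,G$. Lemmas~\ref{l:markov} and~\ref{l:gate}
also give $G\,\mathrm{diag}|\kappa_T|\,G\le3n\theta G$. The claim follows
from the Neumann series. \qed
\end{proof}

A calm subsystem can be solved quickly while the other variables are frozen.

\begin{lemma}\label{l:inner}
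Let $T$ be calm at $s$ and let $\|e^0-s\one\|\le\delta s$. From $e^0$,
$\poly\cdot\log\log(4+R)$ Newton steps on subsets of $T$ lead to a point $e$
with
\begin{equation}\label{eq:inner}
 e_C=e^0_C,\qquad\|e-s\one\|_T\le s/2,\qquad
 |r_i(e)|\le\delta sp_i\quad(i\in T).
\end{equation}
\end{lemma}
\begin{proof}
Put $\xi^0=e^0-s\one$ and let $S\subseteq T$. By Lemma~\ref{l:linear}(1), the
map $\xi\mapsto H^S\xi^0-G^SB(s\one+\xi)$ is a $\frac1{100}$-contraction on
the ball $\|\xi\|_S\le s/2$. The image of $0$ has norm at most
$2\delta s+2n\theta s$. So there is a point $e^S$ that equals $e^0$ outside
$S$, has $r(e^S)=0$ on $S$, and satisfies $\|e^S-s\one\|_S\le s/100$.

We add the elements of $T$ one at a time. Let $S'=S\cup\{j\}$ and
$\xi=e^S-s\one$. Then $\xi=\xi'+ch$, where
$\xi'=H^{S'}\xi^0-G^{S'}B(e^S)$ and $h$ is column $j$ of $G^{S'}$, scaled to
$h_j=1$. We have $\|h\|_{S'}\le2$ and $|c|\le\delta s+\|\xi'\|$.
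Lemmas~\ref{l:markov} and~\ref{l:gate} give
\[
 \|\xi\|_{S'}\le2\delta s+3\|\xi'\|_{S'}
 \le8\delta s+6n(\theta s+\delta\|\xi\|_{S'}).
\]
Thus $\|\xi\|_{S'}\le s/100$. Suppose we have reached $e^S$ within
$\delta s/(4R)$. Since $\|\cdot\|_{S'}\le2R\|\cdot\|$, our error $z$ with
respect to $e^*:=e^{S'}$ satisfies $\|z\|_{S'}\le s/4$.

A Newton step on $S'$ produces an error $z^+$ that vanishes outside $S'$ and
satisfies
\[
 (Mz^+)_i=D_i:=b_i\cdot z-B_i(e^*+z)+B_i(e^*)\qquad(i\in S').
\]
Write $g_i=g_i^{S'}$. By Lemma~\ref{l:gate}, $g_i|D_i|\le8\theta\|z\|_{S'}$.
So $\|z^+\|_{S'}\le\|z\|_{S'}/4$ by Lemma~\ref{l:linear}(1).

Next apply Lemma~\ref{l:euler} to $g_i(B_i(e^*+z)-B_i(e^*))$ with $\gamma=1$,
$J=[-1,1]$ and $I=(0,s/4]$. The coordinates are $u=z_i$ and
$\zeta_l=g_iP_{il}(z_l-z_i)$, for the $l\ne i$ with $P_{il}>0$. The
hypotheses hold by Lemma~\ref{l:gate}. Hence $\|z^+\|_{S'}\le t\,\Omega(t)$
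for $t=\|z\|_{S'}$ and a negligible $\Omega$. By Lemma~\ref{l:iter} we reach
accuracy $\delta s/(4R)$ within the stated number of steps. For $S'=T$ this
accuracy implies \eqref{eq:inner}. \qed
\end{proof}

\subsection{The Corrected Step}

We call a calm set $T$ \emph{saturated at $s$} if
\begin{equation}\label{eq:sat}
 W_j(2s)>\theta sd_j/n\qquad\text{for all }j\in C .
\end{equation}
Suppose that, for each $j\in C$, the scale $s$ lies in an interval on which
\eqref{eq:window} holds, with exponent $\gamma_j$. Let $\Gamma$ be diagonal
with entries $\gamma_j$ on $C$ and $1$ on $T$. The \emph{corrected step} is
\begin{equation}\label{eq:step}
 e^+=e-M^{-1}\bigl(sp+\Gamma r(e)\bigr).
\end{equation}
In the original coordinates, $sp$ is $s\one$ and $r(e)$ is
$x-\Phi(x)-s\one$.

\begin{lemma}\label{l:outer}
For each $T$ there is a negligible function $\Omega$ with the following
property. Let $T$ be calm and saturated at $s$, let $\Omega(s)<\infty$, and
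let $e$ be as in Lemma~\ref{l:inner}. Then \eqref{eq:step} is defined, and
$\|e^+\|\le s\,\Omega(s)$.
\end{lemma}
\begin{proof}
Put $\Omega=\infty$ on the short intervals of Lemma~\ref{l:window}. By
\eqref{eq:sat}, we may then assume \eqref{eq:window} for each $j\in C$. Write
$r=r(e)$, $\kappa_i=b_i\cdot\one$, and $D_i=b_i\cdot e-B_i(e)$. By
\eqref{eq:res},
\begin{equation}\label{eq:Me}
 Me=r+D+sp,\qquad Me^+=D-(\Gamma-I)r .
\end{equation}
Fix $j\in C$, and abbreviate $w=w_j$, $W=W_j(2s)$, $\gamma=\gamma_j$.

\emph{Step 1: $e$ is almost constant where $w$ is large.}
Let $y=e-e_j\one$. Then $y_j=0$ and $\|y_C\|\le2\delta s$. On $T$ we have
$|(I-P)y|\le B(e)+2\delta sp$. Put $f=H|y|+G(B(e)+2\delta sp)$ and
$Z=(Pf)_j$. Both $(f+y)/2$ and $(f-y)/2$ satisfy the hypothesis of
Lemma~\ref{l:markov}. Therefore $w_i\osc_i(e)\le2Z$ and $w_i|y_i|/g_i\le Z$
for $i\in T$. Also $\osc_j(e)\le Z$. By Lemma~\ref{l:gate},
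\[
 Z\le2\delta sd_j+\sum_{i\in T}w_iB_i(e)\le2\delta sd_j+W+2n\delta Z .
\]
With \eqref{eq:sat} this gives $Z\le2W$. Thus
\begin{equation}\label{eq:flat}
 w_i\osc_i(e)\le4W\quad(\text{all }i),\qquad
 w_i|e_i-e_j|\le2Wg_i\quad(i\in T).
\end{equation}

\emph{Step 2: the reduced matrix is diagonally dominant.}
Let $\tilde w$ agree with $w$ on $C$ and satisfy $\tilde wM=0$ on $T$. By
Lemma~\ref{l:linear}(2), $w/2\le\tilde w\le2w$. Put $N_{jl}=(\tilde wM)_l$
for $l\in C$. For $l\ne j$ we have $N_{jl}\le0$, and
$\tilde wp+\sum_{l\ne j}|N_{jl}|\le4d_j$. Lemma~\ref{l:gate},
\eqref{eq:flat} and \eqref{eq:window} bound the row sum:
\begin{equation}\label{eq:dom}
 \sum_{l\in C}N_{jl}=\tilde w(p+\kappa)
 \ge\frac{W_j(s/2)-32n\delta W}{s}\ge\frac{W}{2Ks}.
\end{equation}
Here we use that all $\beta_i$ have the same sign. Since this holds for every
$j$, the Schur complement $N$ and hence $M$ are invertible. By the maximum
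principle, $\|e_C^+\|\le2Ks\max_j|(Ne^+_C)_j|/W_j(2s)$.

\emph{Step 3: the reduced right-hand side.}
By \eqref{eq:Me}, $(Ne_C^+)_j=\tilde wD-(\gamma-1)r_j$ and
\[
 r_j=e_j\tilde w\kappa-\tilde wD+\rho,\qquad
 \rho:=(e_j-s)\tilde wp+\sum_{l\ne j}N_{jl}(e_l-e_j)-\tilde w_Tr_T .
\]
With $E_i:=\gamma D_i-(\gamma-1)e_i\kappa_i$ we obtain
\begin{equation}\label{eq:rhs}
 (Ne_C^+)_j=\sum_i\tilde w_iE_i
 +(\gamma-1)\Bigl(\sum_{i\in T}\tilde w_i\kappa_i(e_i-e_j)-\rho\Bigr).
\end{equation}
We bound each term by $W$ times a negligible function of $s$. Terms with
$w_i=0$ vanish.

For $E_i$, apply Lemma~\ref{l:euler} to $\varphi=w_iB_i/(4c)$ on the interval
of \eqref{eq:window}, with $J=[\frac12,\frac32]$. The coordinates are $u=e_i$
and $\zeta_l=w_iP_{il}(e_l-e_i)/(4c)$. The hypotheses follow from
Lemma~\ref{l:gate} and $w_i\beta_i(2t)\le ct^\gamma$. By \eqref{eq:flat}, our
point satisfies $\|\zeta\|_1\le s^\gamma$. The expression bounded in that
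lemma is exactly $w_iE_i/(4c)$. Hence $w_i|E_i|\le4KW\Omega_i(s)$ with
$\Omega_i$ negligible.

If $\gamma=1$ there are no other terms. Let $\gamma>1$, and put
$X_i=w_is/(g_iW)$ and $X_0=d_js/W$. These are within a factor $K$ of
multiples of $s^{1-\gamma}$. From $g_i|\kappa_i|\le3\theta$ and
$|e_i-e_j|\le s$ we get $w_i|\kappa_i||e_i-e_j|\le WX_i$.
Lemma~\ref{l:gate} and \eqref{eq:flat} also give $w_i|\kappa_i|\le3W/s$ and
$|e_i-e_j|\le2s/X_i$. Therefore
\[
 w_i|\kappa_i||e_i-e_j|\le6W\min\{X_i,1/X_i\}.
\]
Finally $|\rho|\le8\delta sd_j\le WX_0$, and $X_0<n/\theta$ by
\eqref{eq:sat}. So $|\rho|\le(n/\theta)^2W\min\{X_0,1/X_0\}$. All these
bounds have the required form. By Step 2, $\|e_C^+\|/s$ is bounded by a
negligible function.

\emph{Step 4: the calm variables.}
On $T$ we have $Me^+=D$. Apply Lemma~\ref{l:euler} to $g_iB_i$ with
$\gamma=1$, $J=[\frac12,\frac32]$, $u=e_i$ and
$\zeta_l=g_iP_{il}(e_l-e_i)$, on the interval of scales at which $T$ is calm.
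It bounds $g_i|D_i|/s$ by a negligible function. Lemma~\ref{l:linear}(1)
completes the proof. \qed
\end{proof}

\subsection{The Algorithm}

\begin{proof}[of Proposition~\ref{p:narrow}]
The machine maintains a power of two $s$, a point with $\|e\|\le\delta s/2$,
and a set $T$ with
\begin{equation}\label{eq:inv}
 g_i^T\beta_i(2s)\le|T|\,\theta s/n\qquad(i\in T).
\end{equation}
It starts with $x=0$, $T=\emptyset$ and $s=O(R/\delta)$. It guesses a vector
$\hat v$ that approximates $v$ componentwise with relative error $\delta/2$.
A round has the following steps. All choices in them are guessed.
\begin{enumerate}
\item While some $j\in C$ violates \eqref{eq:sat}, add it to $T$. By
 \eqref{eq:green} this preserves \eqref{eq:inv}. Now $T$ is calm and
 saturated.
\item If $4\Omega(s)/\delta\le\frac12$ in Lemma~\ref{l:outer}, add $s\hat v$
 to $x$. This gives $\|e-s\one\|\le\delta s$. Apply Lemma~\ref{l:inner} and
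 then the corrected step. Replace $s$ by a power of two between
 $2s\Omega(s)/\delta$ and twice this value.
\item Otherwise, guess $O(\log(1/\delta))$ bits of each
 $(q_i-x_i)/(s\hat v_i)$ and correct $x$ so that $\|e\|\le\delta s/4$. Then
 halve $s$.
\end{enumerate}
Decreasing $s$ preserves \eqref{eq:inv}. The machine stops as soon as the new
scale would be at most $\varepsilon/R$. Then $\|x-q\|\le\varepsilon$. The set
$T$ only grows, so it takes at most $n+1$ values. For each value,
Lemma~\ref{l:iter} bounds the number of rounds.

So far we have assumed exact minimizers $(a,c)\in\mathcal K_i$. By (F3) the
machine can compute them within $(\varepsilon/(2R))^{\poly}$ in polynomially
many steps. Every Newton step and every corrected step solves a linear
system. Its data and the inverse of its matrix are bounded by $(2R)^{\poly}$,
by Lemma~\ref{l:linear}(2), \eqref{eq:sat} and \eqref{eq:dom}. The error of a
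step can therefore be made smaller than any prescribed fixed power of
$\delta\varepsilon/R$. Each step was analyzed from the point actually
reached, and no accuracy below $\delta\varepsilon/(4R^2)$ is needed. Doubling
the negligible functions and the contraction factor $\frac14$ absorbs these
errors. \qed
\end{proof}

\section{Solving Systems of $\vee$-Concave Equations}\label{s:general}

\subsection{Tame Systems}

\begin{definition}[$k$-Tame Systems]
An operator on $\CR$ with at most $k$ arguments is \emph{$k$-tame concave} if
it is monotone and the following holds. Whenever some arguments are fixed to
$\pm\infty$, the real hypograph $\{(x,z)\mid z\le f(x)\}$ in the other
arguments is convex. Each such hypograph is given by a formula with rational
coefficients and at most $k$ variables. A system \eqref{eq:system} is
\emph{$k$-tame} if each $f_{ij}$ applies such an operator to variables. Its
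\emph{size} $L$ is the total bit length of the formulas, with degrees in
unary.
\end{definition}

Monotonicity and convexity are promised and need not be checked. We allow
jumps at the boundary of the domain, even to $+\infty$.

\begin{example}
The operator $f(b)=\sup\{x\mid\exists y.\
\left(\begin{smallmatrix}b&x\\x&y\end{smallmatrix}\right)\succeq0\}$ has
$f(0)=0$ and $f(b)=\infty$ for $b>0$. It is tame concave. The definition of
concavity in \cite{GS} excludes this behavior, so we give a separate proof of
the structural lemma we need. \qed
\end{example}

\subsection{Layers}

\begin{lemma}\label{l:layer}
Let $Y$ be a nonempty set of variables on which $\mu$ is finite, and let
$R_0\ge\|\mu_Y\|$. There are a nonempty $X\subseteq Y$ and a choice
$\sigma(i)$ for each $i\in X$ with the following property. Let $F_i$ be the
function on $\R^X$ obtained from $f_{i\sigma(i)}$ by fixing the variables in
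$Y\setminus X$ to $R_0$, and those outside $Y$ to their values in $\mu$. Then
$F$ is finite near $\mu_X$, $F(\mu_X)=\mu_X$, and $F(x^0)\gg x^0$ for some
real $x^0\ll\mu_X$.
\end{lemma}
\begin{proof}
Fix the variables outside $Y$, and write $\mu$ for $\mu_Y$. Discard the
$f_{ij}$ that are $-\infty$ on all of $\{x\ll\mu\}$. By monotonicity there is
a real $x^\flat\ll\mu$ at which all the others are finite. They are then
finite on the open box between $x^\flat$ and $\mu$. Since their hypographs
are convex, they never take the value $+\infty$. So they are finite, concave
and continuous on $\{x\gg x^\flat\}$. Let $f_i$ be their maximum over $j$.

Choose $x^\flat\ll x^1\ll\mu$. For $\eta>0$, let $\nu^\eta$ be the least
fixpoint of $x\mapsto x^1\vee(f(x)-\eta\one)$ on $[x^1,\mu]$. Then
$\nu^\eta\ll\mu$. As $\eta$ decreases to $0$, $\nu^\eta$ increases to some
$\nu$ with $f(\nu)\le\nu$. If $\nu\ll\mu$, the discarded operators are
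$-\infty$ at $\nu$, and we obtain a post-solution below the least one. Hence
$X:=\{i\mid\nu_i=\mu_i\}$ is nonempty.

Along a sequence $\eta\to0$ there is a fixed $\sigma$ with
$f_{i\sigma(i)}(\nu^\eta)=\nu^\eta_i+\eta$ for all $i\in X$. In the limit,
$\mu_i=f_{i\sigma(i)}(\nu)\le f_{i\sigma(i)}(\mu)\le\mu_i$. The function
$t\mapsto f_{i\sigma(i)}(\nu+t(\mu-\nu))$ is concave, nondecreasing, and
constant on $[0,1]$. So it is constant for all $t\ge0$. Along this ray
exactly the variables in $Y\setminus X$ tend to infinity, which gives
$F_i(\mu_X)=\mu_i$. Take $x^0=\nu^\eta_X$ for an $\eta$ in the sequence. \qed
\end{proof}

The finite components of $\mu$ are definable by formulas of polynomial length
with a bounded number of quantifier blocks, by (F1). By (F2) we may take
$R_0=2^{2^{\poly(L)}}$.

\begin{lemma}\label{l:onelayer}
Let $X$ and $Y$ be as above. Suppose the finite components of $\mu$ outside
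$Y$ are given within $2^{-2^{N+\poly(L)}}$. Then a machine can compute
$\mu_X$ within $2^{-2^N}$ in $\poly(L+N)$ steps.
\end{lemma}
\begin{proof}
The machine guesses $X$, $\sigma$ and the infinite components of $\mu$. Let
$A\ge0$ have as rows supergradients of the $F_i$ at $\mu_X$. By (F2) we can
choose $A$, $x^0$ and $R=2^{2^{\poly(L)}}\ge\max\{R_0,6k\}$ such that
\[
 \|x^0\|\le R,\qquad F(x^0)\ge x^0+\one/R,\qquad
 A_{il}\in\{0\}\cup[1/R,R].
\]
Put $\varepsilon=2^{-2^N}/(4R^2)$. The machine guesses vectors $\lambda_i$
with $A_i\in Q_i:=[\lambda_i,(1+\delta)\lambda_i]$. We fix $\delta$ below.

\emph{A narrow replacement for $F_i$.}
Let $y^*$ be the finite arguments of $f_{i\sigma(i)}$ outside $Y$. Write
$F_i(y,x)$ for the operator with $y$ in place of $y^*$. For $a\in Q_i$ let
\[
 c(y,a)=\sup\{F_i(y,x)-a\cdot x\mid\|x\|\le R\},
 \quad\text{truncated to }[-R^3,R^3].
\]
This function is tame and Lipschitz in $a$, uniformly in $y$. At $y^*$ the
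truncation has no effect, and $c(y^*,A_i)=\mu_i-A_i\cdot\mu_X$.

The map $y\mapsto c(y,\cdot)$, with the supremum norm on $Q_i$, may be
discontinuous at $y^*$. Let $Y_0$ be the whole $y$-space. Let $Y_{l+1}$ be
the set of discontinuities of the restriction of this map to $Y_l$. By (F4),
$Y_{l+1}$ lies in the frontiers of finitely many pieces of $Y_l$, so it has
smaller dimension. Hence $y^*\in Y_l\setminus Y_{l+1}$ for some $l\le k$, and
$Y_l$ is tame. The machine guesses $l$.

By continuity there is an $\varepsilon'>0$ such that $y\in Y_l$ and
$\|y-y^*\|\le2\varepsilon'$ imply
$\|c(y,\cdot)-c(y^*,\cdot)\|\le\varepsilon$. This condition on $\varepsilon'$
has length $\poly(L)$ and coefficients of $2^{N+\poly(L)}$ bits. By (F2) we
may take $\varepsilon'=2^{-2^{N+\poly(L)}}$. Given $\hat y$ within
$\varepsilon'$ of $y^*$, put
\[
 \hat c(a)=\sup\{c(y,a)\mid y\in Y_l,\ \|y-\hat y\|\le\varepsilon'\}.
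\]
Let $\mathcal K_i$ be the graph of $\hat c$ over $Q_i$. It is compact, and it
is tame of a size $\Delta=\poly(L)$ that does not depend on $\delta$ or $N$.
Take $\delta$ from Proposition~\ref{p:narrow}. The resulting $\Phi$ satisfies
\[
 \Phi(x)\ge F(x)-\varepsilon\one\quad(\|x\|\le R),\qquad
 \Phi(x)\le\mu_X+A(x-\mu_X)+\varepsilon\one .
\]

\emph{Its fixpoint.}
Put $u=\mu_X-x^0\gg0$ and $t=\varepsilon R\le\frac12$. The supergradient
inequality at $x^0$ gives $Au\le u-\one/R$. Hence
$\Phi(\mu_X+tu)\le\mu_X+tu$. Concavity of $F$ gives
$\Phi(\mu_X-tu)\ge\mu_X-tu$. So $\Phi$ has a fixpoint $q$ between these two
points, and $\|q-\mu_X\|\le2^{-2^N}/2$.

Let $\hat A$ consist of minimizing slopes at $q$. Then
$x^0+\one/(2R)\le\Phi(x^0)\le q+\hat A(x^0-q)$. Thus
$(I-\hat A)(q-x^0)\ge\one/(2R)$, where $0\ll q-x^0\le3R\one$. It follows that
$\hat A$ has spectral radius less than $1$, and
$(I-\hat A)^{-1}\one\le6R^2\one$. So $\Phi$ is $(\delta,2R^3)$-narrow at $q$,
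and Proposition~\ref{p:narrow} applies. \qed
\end{proof}

\subsection{Short Programs and Exact Decisions}

\begin{theorem}\label{t:slp}
Fix $k$. For every $k$-tame system of size $L$ and every $N$, some
straight-line program over $+,-,\times,/$ of length $\poly(L+N)$ computes,
from the constant $1$, all finite components of the least solution within
$2^{-2^N}$.
\end{theorem}
\begin{proof}
Start with $Y$ the set of all variables with finite value, and repeatedly
remove the set $X$ of Lemma~\ref{l:layer}. There are at most $n$ layers. In
Lemma~\ref{l:onelayer} the precision parameter grows additively from a layer
to the preceding ones. It therefore stays below $N+n\cdot\poly(L)$. Take a
successful path of the machine. \qed
\end{proof}

\begin{theorem}\label{t:upper}
For fixed $k$, the threshold problem for $k$-tame systems is in $\NPP$.
\end{theorem}
\begin{proof}
We have $\mu_1\le b$ if and only if some post-solution $x$ has $x_1\le b$.
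Guess its infinite components. By (F1), the condition on the other components
is a quantifier-free formula of polynomial size. Guess signs
$\tau_\pi\in\{-1,0,1\}$ for its polynomials $\pi$, and check that they make
the formula true. It remains to certify that these signs are realized.

By (F2) there is an $R=2^{2^{\poly(L)}}$ that bounds the finite components of
$\mu$ and satisfies $|\pi(\mu)|\ge1/R$ whenever $\pi(\mu)\ne0$. Put
\[
 S=\{x\mid\|x\|\le2R,\ \tau_\pi\pi(x)\ge\tfrac1{2R}\text{ if }\tau_\pi\ne0\},
 \qquad h=\sum_{\tau_\pi=0}\pi^2 .
\]
The set $S$ is compact. If it is nonempty, then by (F2) the minimum of $h$ on
it is zero or exceeds $1/R'$, for some $R'=2^{2^{\poly(L)}}$. Guess a
straight-line program with output $\hat x$. Accept if $\hat x\in S$ and
$h(\hat x)<1/R'$.

If we accept, then $h$ has a zero in $S$, which realizes the signs.
Conversely, if $\mu_1\le b$, guess the signs at $\mu$ and the program of
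Theorem~\ref{t:slp} for a sufficiently large $N=\poly(L)$. \qed
\end{proof}

\section{Semi-definite Programs as Right-hand Sides}\label{s:sdp}

Write $C\bullet X$ for the trace inner product. An \emph{SDP-operator} has
the form
\[
 f(b)=\sup\{C\bullet X\mid X\succeq0,\ A_l\bullet X=a_l,\
 B_l\bullet X\le b_l\ \text{ for all }l\}
\]
with rational data. An argument $\infty$ deletes a constraint, and an
argument $-\infty$ makes the problem infeasible. Such an operator is
monotone, and its hypographs are convex.

\begin{lemma}\label{l:sdp}
For every $k$ there is a $k'$ with the following property. An SDP-operator
with matrices of order at most $k$, or with at most $k$ constraints, is a
minimum of polynomially many $k'$-tame concave operators. These are
computable in polynomial time.
\end{lemma}
\begin{proof}
Suppose the order is at most $k$, so that $X$ ranges over a space of
dimension $D\le k(k+1)/2$. The inequality $f(b)\le z$ says that the convex
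set $\{X\succeq0\mid A_l\bullet X=a_l,\ C\bullet X>z\}$ misses the
intersection of the half-spaces $B_l\bullet X\le b_l$. By Helly's theorem,
$D+1$ of these half-spaces suffice. So $f$ is the minimum of the operators
that keep at most $D+1$ inequalities. Each of them is tame.

Now suppose that there are at most $k$ constraints. List all data matrices as
$U_1,\dots,U_m$. It suffices to show that the cone
$\mathcal C=\{(U_l\bullet X)_l\mid X\succeq0\}\subseteq\R^m$ is tame. It need
not be closed, so we use facial reduction \cite{BW}. Call
$y^1,\dots,y^r\in\R^m$ a \emph{chain} if each $y^l$ is nonnegative on the
points of $\mathcal C$ that are orthogonal to $y^1,\dots,y^{l-1}$.

A point $c$ lies outside $\mathcal C$ if and only if some chain with $r\le m$
has $y^l\cdot c=0$ for $l<r$ and $y^r\cdot c<0$. Such a chain clearly
excludes $c$. Conversely, separate $c$ weakly from $\mathcal C$ by a nonzero
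functional. If its value at $c$ is zero, repeat inside its kernel. The
dimension drops each time, and $c\ne0$.

Put $U(y)=\sum_ly_lU_l$. By the minimax theorem on
$\{X\succeq0\mid\mathrm{tr}\,X=1\}$, the chain condition for $y^l$ is
equivalent to
\[
 \forall\epsilon>0\ \exists\tau_1,\dots,\tau_{l-1}:\quad
 U\bigl(y^l+\textstyle\sum_{j<l}\tau_jy^j\bigr)+\epsilon I\succeq0 .
\]
A symmetric matrix $Z$ is positive semi-definite if and only if all
coefficients of $\det(tI+Z)$ are nonnegative. Here these coefficients are
polynomials in boundedly many variables, computable in polynomial time. \qed
\end{proof}

The binary minimum is tame concave, so longer minima can be expressed through
auxiliary variables. Theorems~\ref{t:slp} and~\ref{t:upper} therefore apply
to maxima of the SDP-operators of Lemma~\ref{l:sdp}.

\section{Quadratic Templates and Relaxed Abstract Semantics}\label{s:prog}

\subsection{The Analysis}

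We use the model of \cite{GS}. A program is a finite control-flow graph whose
edges carry affine assignments $x:=Ax+b$ or quadratic guards $g(x)\le c$. The
templates are quadratic polynomials without constant term. An abstract value
$V$ assigns a bound in $\CR$ to each template. All data, including the finite
initial bounds at the start point, are rational.

A \emph{moment matrix} is an $X\succeq0$ with $X_{11}=1$, indexed by
$1,x_1,x_2,\dots$. It assigns a mean $\mathbb E_Xp$ to every quadratic
polynomial $p$. Let $\mathcal M(V)$ be the set of moment matrices with
$\mathbb E_Xp\le V(p)$ for all templates $p$. An assignment transforms $V$
into
\[
 p\mapsto\sup\{\mathbb E_X\,p(Ax+b)\mid X\in\mathcal M(V)\},
\]
and a guard transforms it into
\[
 p\mapsto\sup\{\mathbb E_Xp\mid X\in\mathcal M(V),\ \mathbb E_Xg\le c\}.
\]
The \emph{relaxed abstract semantics} is the least family of abstract values
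that dominates the initial bounds and is closed under all edges. Its
threshold problem asks whether a given template at a given control point
receives a bound of at most $b$.

This semantics is the least solution of a system \eqref{eq:system} of
SDP-operators. With $d$ program variables and $m$ templates, they have order
$d+1$ and at most $m+2$ constraints. So Section~\ref{s:sdp} applies if $d$ or
$m$ is fixed. We turn to the lower bound.

\subsection{Programs That Compute Means}

A \emph{mean system} is a system \eqref{eq:system} in which every right-hand
side contains the operand $0$. All other operands have one of the forms
\begin{equation}\label{eq:gates}
 \alpha a+\beta b+c\ \ (\alpha,\beta\ge0),\qquad\min\{a,b\},\qquad
 \sqrt{ab},\qquad\frac{2ab}{a+b},
\end{equation}
for variables $a,b$ and rational $\alpha,\beta,c$. Only finite positive
arguments will matter. At $0$ and $\infty$ we give these operators the values
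produced by the following construction.

\begin{lemma}\label{l:program}
The threshold problem for mean systems reduces in polynomial time to the
threshold problem for programs with five variables and seven fixed templates.
\end{lemma}
\begin{proof}
The variables are $y_1,y_2,y_3,x_1,x_2$, and the templates are
\[
 y_1,\quad y_2,\quad y_3,\quad x_1^2,\quad x_2^2,\quad
 x_1^2+x_1x_2,\quad x_2^2+x_1x_2 .
\]
Only the means of the $y_i$ and the matrix $Z$ of second moments of $x$ will
occur. Any such means and any $Z\succeq0$ extend to a moment matrix. Write
$\langle a,b\rangle$ for the bounds $y_1\le a$ and $y_2\le b$, with all other
bounds $\infty$. The initial value is $\langle0,0\rangle$, the abstraction of
$y_1=y_2=0$.

Each variable of the system gets a control point, which will carry
$\langle a,0\rangle$ when the variable has value $a$. This point has an
identity edge from the start. That edge supplies the operand $0$ and resets
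the last five bounds to $\infty$.

For an operand with arguments $a$ and $b$, create a new point. Join it to the
point of $a$ by an identity edge, and to the point of $b$ by an edge that
swaps $y_1$ and $y_2$. It carries $\langle a,b\rangle$. Continue to the point
of the left-hand side along one of these paths:
\begin{align*}
 &(y_1,y_2):=(\alpha y_1+\beta y_2+c,\,0);\\
 &y_1\le y_2;\ \ y_2:=0;\\
 &x_1^2\le y_1;\ \ x_2^2\le y_2;\ \ y_3\le x_1x_2;\ \ (y_1,y_2):=(y_3,0);\\
 &x_1^2+x_1x_2\le y_1;\ \ x_2^2+x_1x_2\le y_2;\ \ y_3\le2x_1x_2;\ \
   (y_1,y_2):=(y_3,0).
\end{align*}
The first two paths give the first two operators in \eqref{eq:gates}. The
third maximizes $Z_{12}$ subject to $Z_{11}\le a$ and $Z_{22}\le b$, which
gives $\sqrt{ab}$. The fourth maximizes $2h$, where $h=Z_{12}$,
$Z_{11}\le a-h$ and $Z_{22}\le b-h$. For $h\ge0$ this is feasible exactly if
$h\le ab/(a+b)$. In both cases the optimal $Z$, with means $y_1=a$ and
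$y_2=b$, remains feasible along the guards. So the other bounds recorded on
the way do not change the result. \qed
\end{proof}

\subsection{The Lower Bound}

\begin{lemma}\label{l:hard}
The threshold problem for mean systems is $\NPP$-hard.
\end{lemma}
\begin{proof}
We reduce from the following problem. Given division-free straight-line
programs $C_1,\dots,C_r$, is there a $z\in\{0,1\}^m$ with $C_l(z)>0$ for all
$l$? This problem is $\NPP$-hard. Let $z$ encode a whole computation with its
queries and answers. One program checks the transcript. A universal program
evaluates each query to an integer $Q$, and we require $Q>0$ or $1-Q>0$
according to the recorded answer.

The system has a variable $t$, and all its other variables form an acyclic
circuit with input $t$. For $t\ge1$ all values in this circuit will be
positive. The equation of $t$ is the maximum of $0$, $1$ and certain outputs.
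Hence $\mu(t)\le2^m$ if and only if some $t\in[1,2^m]$ dominates all outputs.

\emph{Step 1: bits.}
Put $r_m=t-1$. For $j=m,\dots,1$ put
\[
 z_j=\max\{0,\min\{1,r_j-2^{j-1}+1\}\},\quad r_{j-1}=r_j-2^{j-1}z_j,\quad
 \bar z_j=\min\{t,2^mz_j\}.
\]
Every $z\in\{0,1\}^m$ arises from an integer $t\in[1,2^m]$. If $z_j$ is $0$
or $1$ and $t\in[1,2^m]$, then $\bar z_j=tz_j$.

These functions are not monotone. For each intermediate function $g$ we
therefore compute the pair $t\pm\epsilon_gg(t)$, where $\epsilon_g$ is a
power of two. For $g=t$ and for constants this is affine in $t$. We choose
$\epsilon_g$ so that both members are at least $t/2$ for $t\ge1$.
\begin{itemize}
\item A convex combination with $t$ decreases $\epsilon_g$ as desired. We use
 this to give two operands the same $\epsilon_g$.
\item Negation swaps the pair. Multiplication by a power of two only changes
 the reading of $\epsilon_g$.
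\item Averaging two pairs gives the pair of the sum, with $\epsilon_g$ halved.
\item The maximum of the first members and the minimum of the second members
 give the pair of the maximum. The minimum is dual.
\end{itemize}
All values stay at least $t/2$, and all $\epsilon_g$ have polynomially many
bits. For a common $\epsilon\le\frac12$ we thus obtain
\[
 t+\epsilon\min\{z_j,1-z_j\},\qquad t+\epsilon\bar z_j,\qquad
 t-\tfrac{\epsilon}{1+\epsilon}\bar z_j .
\]
We make the first of these an output. This forces $z\in\{0,1\}^m$. The other
two values are then $t(1+\epsilon)^{z_j}$ and $t(1+\epsilon)^{-z_j}$.

\emph{Step 2: arithmetic.}
Represent a real $\xi$ by the pair $(te^\xi,te^{-\xi})$. Swapping gives
$-\xi$. Componentwise geometric means give $(\xi+\eta)/2$. The arithmetic and
the harmonic mean of the two members form the pair of
$c(\xi):=\ln\cosh\xi$. These operations are exact. We have
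$\xi^2/2-\xi^4/12\le c(\xi)\le\xi^2/2$. Hence
\[
 \pi(\xi,\eta):=\tfrac12\Bigl(c\bigl(\tfrac{\xi+\eta}2\bigr)
 -c\bigl(\tfrac{\xi-\eta}2\bigr)\Bigr)
\]
differs from $\xi\eta/4$ by at most $\max\{|\xi|,|\eta|\}^4/24$.

By Step 1 we can represent $z_j\ln(1+\epsilon)$, and likewise the constants
$0$ and $\ln(1+\epsilon)$. Applying $c$ exactly $N$ times gives $u_0z_j$, $0$
and $u_0$, for a common $u_0$ with $0<u_0\le2^{-2^N}$.

Arrange the programs for $1-2C_l$ in $D$ levels, where $D$ is polynomial.
Each level consists only of products, or only of sums and differences, of
values of the previous level. The constants $0$ and $1$ are carried along.
All integer values $\nu$ satisfy $|\nu|+1\le U:=2^{2^{D+1}}$. Simulate
products by $\pi$, and sums and differences by averaging. Put
$u_\ell=u_{\ell-1}^2/4$ at a product level and $u_\ell=u_{\ell-1}/2$
otherwise.

Let $E_\ell$ bound the error $|\xi/u_\ell-\nu|$ at level $\ell$. Then
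$E_0=0$. As long as $E_{\ell-1}\le\frac12$, we can take
$E_\ell=2UE_{\ell-1}+U^4u_0^2$. So all errors are at most
$(2U+1)^DU^4u_0^2$, which is less than $\frac12$ for a suitable polynomial
$N$. The integer $1-2C_l(z)$ is odd. Hence its simulation $\xi_l$ satisfies
$\xi_l\le0$ exactly if $C_l(z)>0$. We make each $te^{\xi_l}$ an output.

A value $t\in[1,2^m]$ now dominates all outputs if and only if it encodes a
Boolean $z$ with $C_l(z)>0$ for all $l$. \qed
\end{proof}

Theorem~\ref{t:upper} and Lemmas~\ref{l:sdp}, \ref{l:program}
and~\ref{l:hard} give the classification.

\begin{theorem}\label{t:main}
Fix $k$. For programs with at most $k$ variables or at most $k$ templates,
the threshold problem of the relaxed abstract semantics is in $\NPP$. It is
$\NPP$-complete, under polynomial-time many-one reductions, already for five
variables and seven fixed templates. \qed
\end{theorem}

The upper bound of Theorem~\ref{t:upper} is therefore tight for all
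sufficiently large $k$. Since $\PosSLP$ reduces to its complement, we also
learn when relaxed invariants have ordinary short certificates.

\begin{corollary}
For every fixed $k\ge5$, the threshold problem for programs with at most $k$
variables is in $\NP$ if and only if $\PosSLP$ is in $\NP$. \qed
\end{corollary}

\section{Conclusion}\label{s:conc}

We determined the complexity of Shor-relaxed quadratic template analysis when
the number of variables or of templates is fixed. A guess of polynomially
many bits and polynomially many rational operations replace exact
semi-definite programming, and no smaller class suffices. The upper bound
uses only monotonicity, concavity and the bounded dimension of the individual
operators.

Three questions remain open. The first is whether a single strategy can be
evaluated deterministically in polynomially many arithmetic operations. The
second is whether concavity can be weakened to order-concavity, as in
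\cite{GS}. The third is whether the bound on the dimension can be removed.
For SDP-operators, this would place general semi-definite feasibility in
$\NPP$.

\end{document}
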